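\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dm}{\delta_{\mu,t}}
\newcommand{\ds}{\delta_{\sigma,t}}

\title{Residual Weights - A Short Proof of the Regret Bound\\ for GP-UCB with a Learned Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process (GP) optimizers usually refit their kernel after every query. Guerra et al.\ bound the resulting regret of GP-UCB in terms of the uniform distance between the learned and true kernels. Their proof expands the errors of the posterior mean and variance separately and estimates them term by term. We give a shorter proof. Each error is exactly one value of the same bilinear form, the kernel mismatch, and one completed square bounds the vectors on which the form is evaluated. We recover the theorem with its printed constants, remove one of its error terms, and obtain a version with smaller powers of time. We also make explicit two conventions on which the printed statement depends, the normalization of the true kernel and the choice of exploration schedule, and show by counterexample that neither can be ignored.
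\end{abstract}

\section{Introduction}

Consider an optimizer that selects queries by the GP Upper Confidence Bound (GP-UCB) rule \citep{srinivas} while learning its kernel from the same queries. The classical guarantee does not cover it, because the posterior that guides the search is not the one for which confidence intervals are known. In their work on Bidirectional Information Flow, Guerra et al.\ \citep[Theorem~1]{guerra} address this with the high-probability bound
\begin{equation}\label{eq:source}
R_T\le 2\sqrt{T\bar\beta\Big(C\gamma_T+\sum_{t=1}^T\ds\Big)}+\sum_{t=1}^T\Big(2\dm+2\sqrt{\beta_t\ds}\Big).
\end{equation}
Here $R_T$ is the cumulative regret, $\gamma_T$ is the information gain of the true kernel, and $\dm,\ds$ are explicit multiples of the kernel mismatch in round $t$ (Section~\ref{sec:method}).

Their proof, the only one we know, rests on two perturbation lemmas. These split the posterior errors into five terms and bound them through the resolvent identity and operator norms. The regret calculation then passes from true to learned variances and back, paying for the mismatch both times.

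We replace this with three short steps: \textbf{(1) residual identities}, which give both posterior errors exactly from three matrix-vector products; \textbf{(2) a weight bound}, proved by completing a square, which controls all three vectors in those identities; and \textbf{(3) one comparison of acquisition functions}, after which only true-kernel variances need to be summed.

Our contributions are the following: \textbf{(1)} a short proof of \eqref{eq:source}, without the sum under the first square root (Appendix~\ref{app:proof}); \textbf{(2)} sharper mismatch terms, at no extra cost; and \textbf{(3)} a check of the exploration schedule and normalization, which concern the true kernel alone and are quoted or left implicit in \citep{guerra} (Appendices~\ref{app:schedule} and~\ref{app:counter}).

\section{Related Work}

The optimism argument and the information-gain summation that we use are due to Srinivas et al.\ \citep{srinivas}. Confidence intervals for a fixed objective come from self-normalized concentration \citep{abbasi,chowdhury,fiedler}. In general their width must grow with the information gain, as shown by Lattimore \citep{lattimore} in continuous time and by Hu and Simchi-Levi \citep{hu} in discrete time.

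Stability under kernel perturbation has been studied for ridge regression \citep{cortes}, time-varying bandits \citep{tv}, Fourier feature approximations \citep{mutny} and confidence intervals \citep[Theorem~5]{fiedler}. The last two measure the perturbation in the uniform norm and are the closest precursors of \citep{guerra}. Berkenkamp et al.\ \citep{berkenkamp} and Wang \citep{wang} analyze particular rules for adapting hyperparameters, whereas \eqref{eq:source} allows any rule.

Our ingredients are classical. Lemma~\ref{lem:identity} applies the orthogonality of the kriging residual to the data \citep{stein} under two kernels at once. Lemma~\ref{lem:weights} is the usual stability estimate for Tikhonov regularization \citep{engl}. Measuring error amplification by the $\ell_1$ norm of the prediction weights is the idea of the Lebesgue constant; see \citep{bogunovic,maran} for misspecified objectives. What we add is the observation that these facts are enough for \eqref{eq:source}.

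\section{Methodology}\label{sec:method}

\paragraph{Optimization Problem.}
We work in the setting of \citep{guerra}. The domain $\X\subset\mathbb R^d$ is compact. The true kernel $k^*$ is stationary, with Reproducing Kernel Hilbert Space (RKHS) $\Hk_{k^*}$ and constant diagonal $\kappa_*^2=k^*(x,x)$. In round $t\le T$ the learner queries $x_t$ and sees $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t\sim\N(0,\sigma^2)$ are independent and $\sigma>0$. With $x^*$ a maximizer of $f$, put $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$.

\paragraph{Learned and Oracle Models.}
After $n$ observations $\by=(y_i)_{i\le n}$, the learner chooses a positive semidefinite kernel $k_n$, which may depend on the history in any way. Its posterior is
\[
\mu_n(x)=\bk^\top A^{-1}\by,\qquad \sigma_n^2(x)=k_n(x,x)-\bk^\top A^{-1}\bk,
\]
where $\bk=(k_n(x_i,x))_{i\le n}$ and $A=(k_n(x_i,x_j))_{i,j\le n}+\sigma^2I$. A tilde marks the \emph{oracle} version of a quantity, computed from the same data with $k^*$ in place of $k_n$.

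\paragraph{Query Selection.}
The query $x_t$ maximizes $U_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$. As in \citep{guerra}, maxima are taken to be attained. We write
\[
\bar\beta=\max_{t\le T}\beta_t,\qquad C=\frac{2}{\log(1+\sigma^{-2})},\qquad
\gamma_n=\sup_{z_1,\dots,z_n\in\X}\tfrac12\log\det\big(I+\sigma^{-2}(k^*(z_i,z_j))_{i,j}\big).
\]

\paragraph{Mismatch Terms.}
Let $\Delta_t=\sup_{x,x'}|k_{t-1}(x,x')-k^*(x,x')|$ and fix $\delta\in(0,1)$. With
\[
u_t=\frac{\kappa(t-1)}{\sigma^2},\qquad N_t=\sigma\sqrt{t-1}+\sigma\sqrt{2\log(2T/\delta)},
\]
and $B,\kappa$ as in the assumptions below, the error terms of \citep{guerra} are
\begin{equation}\label{eq:deltas}
\dm=\frac{\sqrt{t-1}\,\Delta_t}{\sigma^2}(B\kappa+N_t)(1+u_t),\qquad \ds=\Delta_t\,u_t(u_t+2).
\end{equation}

\section{Theoretical Analysis}

\paragraph{Regret Bounds for a Learned Kernel.}
The two assumptions are those of \citep{guerra}.

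\begin{assumption}[Bounded Norm]\label{ass:norm}
$\|f\|_{\Hk_{k^*}}\le B$.
\end{assumption}

\begin{assumption}[Bounded Diagonals]\label{ass:diag}
$k^*(x,x)\le\kappa^2$ and $k_{t-1}(x,x)\le\kappa^2$ for all $x\in\X$ and $t\le T$.
\end{assumption}

The objective may be fixed or, as in the appendix of \citep{guerra}, drawn from $\mathcal{GP}(0,k^*)$ independently of the noise. In the second case Assumption~\ref{ass:norm} is an event, and the failure probability of a conclusion means the probability that the assumption holds while the conclusion fails.

The theorem of \citep{guerra} asks that $\beta_t$ be set appropriately. Its proof takes
\begin{equation}\label{eq:printed}
\beta_t^\circ=2B^2+36\,d\log(t)\log^2(2Tt/\delta)
\end{equation}
and quotes the resulting oracle confidence intervals without proof. We allow every schedule with these two features.

\begin{definition}[Appropriate Schedule]\label{def:appropriate}
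A schedule is \emph{appropriate} if $\beta_t\ge2B^2$ for all $t\le T$ and, under Assumption~\ref{ass:norm}, the following has failure probability at most $\delta/2$:
\begin{equation}\label{eq:E1}
|f(x)-\tilde\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\tilde\sigma_{t-1}(x)\qquad\text{for all }x\in\X,\ t\le T.\tag{E1}
\end{equation}
\end{definition}

\begin{theorem}[Learned-Kernel Regret Bound]\label{thm:main}
Let Assumptions~\ref{ass:norm} and~\ref{ass:diag} hold, let the schedule be appropriate, and let the true kernel be normalized so that $\kappa_*\le1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
R_T\le2\sqrt{T\bar\beta\,C\gamma_T}+\sum_{t=1}^T\Big(2\dm+2\sqrt{\beta_t\ds}\Big).
\end{equation}
In particular, \eqref{eq:source} holds. If $\kappa_*>1$, the same is true with $C$ replaced by $2\kappa_*^2/\log(1+\kappa_*^2/\sigma^2)$ and $u_t$ by $\kappa_*u_t$.
\end{theorem}

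\begin{corollary}[Hierarchical Kernels]\label{cor:additive}
If $k^*=\sum_ik_i^*$ and $k_{t-1}=\sum_ik_{i,t-1}$, then Theorem~\ref{thm:main} holds with $\Delta_t$ replaced by $\sum_i\sup_{x,x'}|k_{i,t-1}(x,x')-k_i^*(x,x')|$.
\end{corollary}

\begin{corollary}[Sharper Mismatch Terms]\label{cor:sharp}
Let $\kappa_*\le1$, $s_t=\sqrt{t-1}/\sigma$ and $L_t=1+\kappa s_t/2$. Then Theorem~\ref{thm:main} also holds with $\dm$ replaced by $\Delta_tL_ts_t(B/2+N_t/\sigma)$ and $\ds$ by $\Delta_tL_t^2$.
\end{corollary}

Corollary~\ref{cor:additive} gives the hierarchical bound of \citep{guerra}. Up to logarithms, the terms in Corollary~\ref{cor:sharp} have order $t^{3/2}\Delta_t$ and $t\Delta_t$, whereas both terms in \eqref{eq:deltas} have order $t^2\Delta_t$.

The proof also repairs the derivation of the constants \eqref{eq:deltas}. The mean lemma of \citep{guerra} bounds $\|(f(x_i))_{i<t}\|_2$ by $B\kappa$, which omits a factor $\sqrt{t-1}$. The variance lemma drops the mismatch on the diagonal. Both bound kernel entries by $\kappa$ instead of $\kappa^2$. We use neither lemma, and the printed constants turn out to be valid nonetheless.

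\paragraph{Schedules and Normalization.}
The next proposition supplies appropriate schedules under either model for the objective.

\begin{proposition}[Appropriate Schedules]\label{prop:schedule}
A deterministic schedule with $\beta_1\ge2B^2$ is appropriate in each of the following cases.
\begin{enumerate}
\item \textbf{Fixed objective.} $\beta_t\ge2B^2+4\gamma_{t-1}+4\log(2/\delta)$ for $2\le t\le T$.
\item \textbf{Sampled objective.} $f\sim\mathcal{GP}(0,k^*)$ and $\beta_t\ge2B^2+8\log(2T/\delta)$ for $2\le t\le T$.
\end{enumerate}
\end{proposition}

By the second case, Theorem~\ref{thm:main} applies to the printed schedule \eqref{eq:printed} in the model of \citep{guerra}. For a fixed objective, the first case gives the standard schedule for every kernel. It also covers \eqref{eq:printed} whenever $\gamma_{t-1}\le8d\log(t)\log^2(2Tt/\delta)$ for $2\le t\le T$. The two broader readings of the printed statement are false.

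\begin{proposition}[Limits of the Printed Statement]\label{prop:counter}
Under Assumptions~\ref{ass:norm} and~\ref{ass:diag} and the schedule \eqref{eq:printed}, the bound \eqref{eq:source} can fail with probability greater than $\delta$ in each of the following cases.
\begin{enumerate}
\item \textbf{No normalization.} $\kappa_*>1$, and the objective is fixed or sampled.
\item \textbf{No prior.} $\kappa_*=1$, the objective is fixed, and the information gain is unrestricted.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have derived the learned-kernel regret bound from two exact identities and one bound on regression weights. The argument is deterministic once the oracle intervals and the size of the noise are controlled, so it places no restriction on how the kernel is learned.

Some limitations are inherited from the statement. The bound gives sublinear regret only when $\Delta_t$ decays quickly, and we do not show that any learning rule achieves this. Also, a GP sample has finite RKHS norm with positive probability only when the kernel has finite rank. For kernels of infinite rank, the informative case is therefore that of a fixed objective.

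\appendix

\section{Regret Analysis with a Learned Kernel}\label{app:proof}

This appendix contains the whole proof of Theorem~\ref{thm:main} and its corollaries. We prove two lemmas, bound the regret of one round, and sum.

\subsection{Setup and Notation}

Until Section~\ref{sec:final} we take $\kappa_*\le1$ and consider a run on which both assumptions, \eqref{eq:E1}, and
\begin{equation}\label{eq:E2}
\|(\varepsilon_i)_{i<t}\|_2\le N_t\qquad\text{for all }t\le T\tag{E2}
\end{equation}
hold. Fix a round $t$ and a point $x$. Put $n=t-1$ and $s=\sqrt n/\sigma$, so that $u_t=\kappa s^2$. Define
\[
M=\begin{pmatrix}k_n(x,x)&\bk^\top\\ \bk&A\end{pmatrix},\qquad
p=\begin{pmatrix}1\\-A^{-1}\bk\end{pmatrix},\qquad
q=\begin{pmatrix}0\\ \tilde A^{-1}\by\end{pmatrix},
\]
and let $\tilde M,\tilde p$ be the oracle versions of $M,p$. The vector $p$ lists the weights of $f(x),y_1,\dots,y_n$ in the residual $f(x)-\mu_n(x)$. The entries of $D=M-\tilde M$ are values of $k_n-k^*$, so $|v^\top Dw|\le\Delta_t\|v\|_1\|w\|_1$ for all $v,w$.

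\subsection{Foundational Lemmas}

\begin{lemma}[Residual Identities]\label{lem:identity}
$\sigma_n^2(x)-\tilde\sigma_n^2(x)=p^\top D\tilde p$ \ and \ $\mu_n(x)-\tilde\mu_n(x)=p^\top Dq$.
\end{lemma}

\begin{proof}
By the definitions,
\[
p^\top M=\big(\sigma_n^2(x),\,0\big),\qquad
\tilde M\tilde p=\begin{pmatrix}\tilde\sigma_n^2(x)\\0\end{pmatrix},\qquad
\tilde Mq=\begin{pmatrix}\tilde\mu_n(x)\\ \by\end{pmatrix}.
\]
Hence $p^\top D\tilde p=\sigma_n^2(x)-\tilde\sigma_n^2(x)$ and $p^\top Dq=0-(\tilde\mu_n(x)-\mu_n(x))$.
\end{proof}

\begin{lemma}[Weight Bound]\label{lem:weights}
Let $k$ be a kernel with Gram matrix $K$ on $x_1,\dots,x_n$, and let $g\in\Hk_k$. Then $w=(K+\sigma^2I)^{-1}(g(x_i))_{i\le n}$ satisfies $\|w\|_1\le s\|g\|_{\Hk_k}/2$.
\end{lemma}

\begin{proof}
Let $h=\sum_iw_ik(x_i,\cdot)$. Multiplying $(K+\sigma^2I)w=(g(x_i))_i$ by $w^\top$ gives $\sigma^2\|w\|_2^2=\langle g,h\rangle-\|h\|^2\le\|g\|^2/4$. Finally, $\|w\|_1\le\sqrt n\|w\|_2$.
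\end{proof}

Apply Lemma~\ref{lem:weights} to $k_n(x,\cdot)$, to $k^*(x,\cdot)$ and to $f$. The noise contributes at most $\sqrt n\,N_t/\sigma^2$ to $\|q\|_1$, because $\tilde A\succeq\sigma^2I$. Therefore
\begin{equation}\label{eq:norms}
\|p\|_1\le1+\frac{\kappa s}2,\qquad\|\tilde p\|_1\le1+\frac{\kappa_*s}2,\qquad\|q\|_1\le\frac{Bs}2+\frac{\sqrt n\,N_t}{\sigma^2}.
\end{equation}

\subsection{Instantaneous Regret}

If $|U_t-\tilde U_t|\le e$ on $\X$, then \eqref{eq:E1} and the choice of $x_t$ give
\begin{equation}\label{eq:chain}
f(x^*)\le\tilde U_t(x^*)\le U_t(x_t)+e\le\tilde U_t(x_t)+2e\le f(x_t)+2\sqrt{\beta_t}\,\tilde\sigma_n(x_t)+2e.
\end{equation}
Lemma~\ref{lem:identity} and \eqref{eq:norms} already provide such an $e$. It remains to match the printed constants, that is, to show
\begin{equation}\label{eq:round}
r_t\le2\sqrt{\beta_t}\,\tilde\sigma_n(x_t)+2\dm+2\sqrt{\beta_t\ds}.
\end{equation}

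We always have $r_t\le2B\kappa_*\le2\sqrt{\beta_t\kappa_*^2/2}$. So we may assume that $\tilde\sigma_n^2(x_t)$ and $\ds$ are both less than $\kappa_*^2/2$. Since $|k^*|\le\kappa_*^2$, Lemma~\ref{lem:weights} gives $\tilde\sigma_n^2(x_t)\ge\kappa_*^2(1-\kappa_*s/2)$, and hence $\kappa_*s>1$. Thus $s$, $\kappa s$ and $u_t$ all exceed $1$, and
\[
\|p\|_1\le\min\{\tfrac32\kappa s,\ 1+u_t\},\qquad\|\tilde p\|_1\le\tfrac32s,\qquad3\Delta_tu_t\le\ds.
\]
Lemma~\ref{lem:identity} now yields, for every $x$,
\begin{align*}
|\sigma_n^2(x)-\tilde\sigma_n^2(x)|&\le\tfrac94\Delta_tu_t\le\tfrac34\ds,\\
|\mu_n(x)-\tilde\mu_n(x)|&\le\tfrac34B\Delta_tu_t+\Delta_t(1+u_t)\frac{\sqrt n\,N_t}{\sigma^2}\le\tfrac14B\ds+\dm.
\end{align*}
Because $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$, the first line gives $|\sigma_n(x)-\tilde\sigma_n(x)|\le\frac78\sqrt{\ds}$. Because $B^2\le\beta_t/2$ and $\ds<1/2$, we have $\frac14B\ds\le\frac18\sqrt{\beta_t\ds}$. So \eqref{eq:chain} applies with $e=\dm+\sqrt{\beta_t\ds}$, which proves \eqref{eq:round}.

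\subsection{Cumulative Regret}

This step follows \citep{srinivas}. Let $v_t=\tilde\sigma_{t-1}^2(x_t)\in[0,1]$. Concavity of the logarithm gives $v_t\le\frac C2\log(1+v_t/\sigma^2)$. Taking successive Schur complements gives
\[
\prod_{t\le T}(1+v_t/\sigma^2)=\det\big(I+\sigma^{-2}(k^*(x_i,x_j))_{i,j\le T}\big).
\]
Hence $\sum_tv_t\le C\gamma_T$, and $\sum_t\sqrt{\beta_tv_t}\le\sqrt{T\bar\beta\,C\gamma_T}$ by Cauchy--Schwarz. Summing \eqref{eq:round} gives \eqref{eq:main}.

\subsection{Main Theorem and Corollaries}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $a$ with probability at most $e^{-a^2/2}$ \citep[Theorem~5.6]{blm}. Since $\E\|(\varepsilon_i)_{i<t}\|_2\le\sigma\sqrt{t-1}$, a union bound shows that \eqref{eq:E2} fails with probability at most $\delta/2$. The same holds for \eqref{eq:E1}, as the schedule is appropriate. This proves the case $\kappa_*\le1$.

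If $\kappa_*>1$, divide $f$, the observations, $\sigma$ and $\kappa$ by $\kappa_*$, and divide all kernels by $\kappa_*^2$. The queries, $B$, $\gamma_T$ and \eqref{eq:E1} are unchanged. Apply the first case and multiply the bound by $\kappa_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
The bound is nondecreasing in $\Delta_t$, and $\Delta_t$ is at most the sum of the component mismatches.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Lemma~\ref{lem:identity} and \eqref{eq:norms}, we may take $e=\Delta_tL_ts_t(B/2+N_t/\sigma)+L_t\sqrt{\beta_t\Delta_t}$ in \eqref{eq:chain}. Sum as before.
\end{proof}

\section{Confidence Intervals for the True Kernel}\label{app:schedule}

We prove Proposition~\ref{prop:schedule}, which takes the place of the confidence lemma quoted in \citep{guerra}. For $t=1$, \eqref{eq:E1} follows from $|f(x)|\le B\kappa_*$, so let $t\ge2$.

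\paragraph{Part (1): Fixed objective.}
\begin{proof}
We use the standard self-normalized bound \citep{abbasi,chowdhury}, in the form of \citep[Theorem~1]{fiedler} applied to $f/\sigma$ and $k^*/\sigma^2$ with unit noise and regularization. It states that, for a fixed $f$ of norm at most $B$ and any queries chosen from the past, with probability at least $1-\delta'$,
\[
|f(x)-\tilde\mu_n(x)|\le\Big(B+\sqrt{\log\det(I+\sigma^{-2}K_n^*)+2\log(1/\delta')}\Big)\tilde\sigma_n(x)
\]
for all $n\ge1$ and $x\in\X$. Here $K_n^*$ is the Gram matrix of $k^*$ on $x_1,\dots,x_n$. Take $\delta'=\delta/2$, bound the log-determinant by $2\gamma_n$, and use $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\paragraph{Part (2): Sampled objective.}
\begin{proof}
Let $m=\dim\Hk_{k^*}$. For each finite $j\le m$ there are $j$ points with an invertible Gram matrix. The minimum-norm interpolant of $f$ at these points has squared norm distributed as $\chi_j^2$, and its norm is at most that of $f$. If $m=\infty$, letting $j\to\infty$ shows that Assumption~\ref{ass:norm} has probability zero.

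If $m<\infty$, take $j=m$. The interpolant equals $f$ whenever $f\in\Hk_{k^*}$. So we may assume $f=\theta^\top\phi$, where $\phi$ lists an orthonormal basis and $\theta\sim\N(0,I_m)$. The queries depend on $\theta$ only through past observations. Given the first $t-1$ observations, $\theta$ therefore has a Gaussian law $\N(\hat\theta,\Sigma)$, with $\tilde\mu_{t-1}=\hat\theta^\top\phi$ and $\tilde\sigma_{t-1}^2=\phi^\top\Sigma\phi$. The variable $W=(\theta-\hat\theta)^\top\Sigma^{-1}(\theta-\hat\theta)$ is $\chi_m^2$, and $|f-\tilde\mu_{t-1}|\le\sqrt W\,\tilde\sigma_{t-1}$ on $\X$. By Cauchy--Schwarz,
\[
\E\,e^{(W-2\|\theta\|^2)/8}\le\big(\E\,e^{W/4}\;\E\,e^{-\|\theta\|^2/2}\big)^{1/2}=\big(2^{m/2}\,2^{-m/2}\big)^{1/2}=1.
\]
By Markov's inequality, the event that $\|\theta\|\le B$ and $W>2B^2+8\log(2T/\delta)$ has probability at most $\delta/(2T)$. Sum over $t$.
\end{proof}

\section{Limits of the Printed Statement}\label{app:counter}

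We prove Proposition~\ref{prop:counter}. Nothing above depends on it.

\paragraph{Part (1): No normalization.}
\begin{proof}
Take $\X=\{0,\pi\}$, $k^*=k_0=100\cos(x-x')$, $\kappa=10$, $\sigma=B=T=1$ and $\delta=0.1$. The right side of \eqref{eq:source} is $2\sqrt{2\log_2101}<8$. The function $f(x)=10\,\theta\cos x$ has norm $|\theta|$, and it is a GP sample when $\theta\sim\N(0,1)$. The first query is independent of $\theta$. So with probability $\mathbb P(1/2\le\theta\le1)>0.14$, Assumption~\ref{ass:norm} holds and $R_1=20|\theta|\ge10$. For a fixed objective, one of $\theta=\pm1$ gives $R_1=20$ with probability at least $1/2$.
\end{proof}

\paragraph{Part (2): No prior.}
The construction adds up many small biases caused by adaptive stopping, a familiar obstruction to dimension-free confidence intervals (compare \citep[Chapter~20]{book} and \citep{lattimore,hu}).

\begin{proof}
Take $d=2$ and $\sigma=B=\kappa=1$, and fix $\delta$. Let $m\to\infty$ through odd integers, with $T=m^8$ and $\ell=\lceil\log^{7/2}m\rceil$. Then $\bar\beta=O(\log^3m)=o(\ell)$.

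\emph{The instance.} Let $G=\{0,\dots,m-1\}^2$, $G_0=\{0,1\}^2$, $x^*=(\frac12,\frac12)$ and $\X=G\cup\{x^*\}$. Put
\[
k^*\big((a,b),(a',b')\big)=\psi(a-a')\psi(b-b'),\qquad
\psi(a)=\frac1m\sum_{|j|<m/2}e^{2\pi\mathrm ija/m}=\frac{\sin\pi a}{m\sin(\pi a/m)}.
\]
This kernel has rank at most $m^2$, and its Gram matrix on $G$ is the identity. So the functions $k^*(z,\cdot)$, $z\in G$, form an orthonormal basis. Let $f=k^*(x^*,\cdot)$ and $c_z=f(z)$, so that $f(x^*)=\|f\|^2=\sum_{z\in G}c_z^2=1$. The formula for $\psi$ gives $|\psi(j-\frac12)|\ge1/(\pi j)$ for $1\le j<m$, and
\[
\sum_{z\in G}|c_z|\ge\frac{\log^2m}{\pi^2},\qquad
c_z=\frac4{\pi^2}+o(1)\ \text{ on }G_0,\qquad
|c_z|\le\frac4{3\pi^2}+o(1)\ \text{ on }G\setminus G_0.
\]

\emph{The learned kernels.} The kernel $\eta\mathbf 1\{x=x'=z\}$ forces the query $z$ when $\eta>0$ is small enough given the history. Indeed, $U_t$ then vanishes away from $z$, while $U_t(z)=\sqrt{\beta_t\eta}+O(\eta)$. In a first phase, use such kernels to query each $z\in G$ exactly $\ell$ times. Let $S_z$ be the sum of $y_i-c_z$ over these queries, and query $z$ another $\ell$ times if $c_zS_z>0$. In all later rounds use $k^*$.

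The mismatch is at most $2$ and vanishes after round $2\ell m^2$. Also $\gamma_T\le\frac12m^2\log(1+T)$. The right side of \eqref{eq:source} is therefore at most $m^7(\log m)^{O(1)}=o(T)$.

\emph{The bias.} Give each point its own independent noise sequence. When $z$ has been queried $n_z$ times, let $\xi_z$ be the sum of its noises divided by $n_z+1$. After the first phase, and as long as $x^*$ is unqueried,
\[
\tilde\mu(z)=\frac{n_zc_z}{n_z+1}+\xi_z,\qquad
\tilde\mu(x^*)=\sum_{z\in G}c_z\tilde\mu(z)\le1+\sum_{z\in G}c_z\xi_z.
\]
The corresponding variances are $1/(n_z+1)$ and $\sum_zc_z^2/(n_z+1)$. Both are at most $1/\ell$, so every exploration bonus is $o(1)$. Gaussian tails and a union bound over $z\in G$ and $\ell\le n_z\le T$ show that, with probability $1-o(1)$, all these values of $|\xi_z|$ are at most $\sqrt{22\log(m)/\ell}=o(1)$.

At the end of the first phase the $\xi_z$ are independent, with $\E\,\xi_z^2\le2/\ell$ and
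\[
\E[c_z\xi_z]=-|c_z|\sqrt{\frac{\ell}{2\pi}}\Big(\frac1{\ell+1}-\frac1{2\ell+1}\Big).
\]
So $Z=\sum_{z\in G\setminus G_0}c_z\xi_z$ has mean $-\Omega(\log^{1/4}m)$ and variance at most $2/\ell$. By Chebyshev's inequality, $Z\le-2$ with probability $1-o(1)$.

\emph{The regret.} Suppose both events hold, and that every query since the first phase has been in $G_0$. Then $Z$ is unchanged, so $U_t(x^*)\le-1+o(1)$, while $U_t(z)=c_z+o(1)$ uniformly on $G$. For large $m$ the next query is again in $G_0$. By induction $x^*$ is never queried. Since $4/\pi^2<1/2$, we obtain $R_T\ge T/2$ with probability $1-o(1)$, and \eqref{eq:source} fails.
\end{proof}

\end{document}
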